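# Nearly optimal cross-learning for every group of contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with cross-learning, playing an arm reveals its loss in every context. For adversarial losses and i.i.d. contexts from an unknown distribution, Schneider and Zimmert obtained regret $\widetilde O(\sqrt{KT})$. This bound is an average over contexts. We ask how the regret is divided, and whether some group of contexts would be better off learning alone. Under their algorithm, a group that occupies $\widetilde\Theta(\sqrt T)$ rounds can have regret linear in that number.

We give one parameter-free, polynomial-time algorithm under which *every* group with $n$ expected rounds has regret $O(\sqrt{Kn\log K})$. For every context distribution and every family of action sets, each group's regret is also within a factor $O(\sqrt{\log K})$ of the minimax regret it could obtain alone, even if it knew the distribution. We then determine how much small groups can gain when others explore for them, and find a phase transition at $p=2$ in the $L^p$ norm of the per-context regret. Our results apply to first-price auctions and sleeping bandits.

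## 1 Introduction

In the cross-learning model of Balseiro et al. (2019), a learner sees a context, picks one of $K$ arms, and then learns what that arm would have cost in every context. All contexts therefore share their exploration. For adversarial losses and contexts drawn from a known distribution $\nu$, Balseiro et al. obtain regret $\widetilde O(\sqrt{KT})$ regardless of the number of contexts. Schneider and Zimmert (2023) obtain this rate without knowing $\nu$. Huang and Huang (2024, 2025) extend it to high probability and to feedback graphs.

These results concern the population as a whole. When contexts are customers, patients or bidder types, one also wants to know who pays. Consider a set $G$ of contexts that accounts for $n$ of the $T$ rounds. It could leave the shared system and run a cross-learning algorithm on its own rounds, with regret about $\sqrt{Kn}$. There are exponentially or infinitely many such sets, they overlap, and the learner is not told which ones matter.

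> *Can one learner serve every group of contexts about as well as that group could serve itself?*

We show that it can.

- **Every group gets its own square-root rate** (Theorem 1). The regret on $G$ is $O(\sqrt{K_Gn\log K})$, where $K_G$ counts the arms available to $G$. There is no dependence, even logarithmic, on $T$ or on the number of groups.
- **No group gains much by leaving** (Theorem 2). With non-uniform action sets, a group's stand-alone minimax regret can be far below $\sqrt{K_Gn}$. We determine it up to a factor $O(\sqrt{\log K})$ and show that the same algorithm matches it for all groups.
- **Subsidies have a limit** (Theorem 3 and Corollary 1). Suppose all arms are available. With overall regret $R$, help from others improves the worst-case rate only for groups with fewer than about $R$ rounds. The per-context regret can be of order $\sqrt{KT}$ in $L^2(\nu)$, up to $\sqrt{\log K}$, but for atomless $\nu$ not in any $L^p(\nu)$ with $p>2$.

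| Algorithm | Needs $\nu$ | Whole population | Group with $n$ rounds |
|---|---|---|---|
| Balseiro et al. (2019) | yes | $\widetilde O(\sqrt{KT})$ | no bound stated |
| Schneider and Zimmert (2023) | no | $\widetilde O(\sqrt{KT})$ | $\Omega(n)$ for some $n=\widetilde\Theta(\sqrt T)$ (Proposition 1) |
| Algorithm 1 | no | $O(\sqrt{KT\log K})$ | $O(\sqrt{Kn\log K})$ |

Group guarantees have been studied in other models. Blum and Lykouris (2020) obtain square-root regret for each group in a given finite family under full information, and weaker bounds under one-sided feedback. They also interpret such bounds as removing a group's incentive to leave. With stochastic rewards, Raghavan et al. (2018) show that one group's presence can hurt another. Baek and Farias (2021) compare each group of a given partition with its asymptotic stand-alone regret. Bar-On and Mansour (2019) bound the individual regrets of agents who cooperate on one adversarial bandit. We know of no earlier bound for adversarial cross-learning that scales with the size of an arbitrary group.

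**Techniques.** Each context needs its own learning rate. The right rate depends on how often the whole population plays the arms that the context favors, and these frequencies are unknown and changing. We never estimate them directly. Each observed loss is fed to the learners repeatedly, for a random lifetime that replaces the importance weight. Each context then tracks a *debt*, the part of its past play that this feedback has not yet accounted for, and halves its learning rate when the debt grows too large.

### 1.1 Applications

**Bidding in first-price auctions.** With win/lose feedback and an unknown value distribution, Schneider and Zimmert (2023) obtain overall regret $\widetilde O(T^{2/3})$, which matches a lower bound of Balseiro et al. (2019). In Section 4.1 we obtain $O(n^{2/3}\log^{1/3}T)$ simultaneously on every set of values that occurs $n$ times in expectation.

**Sleeping bandits.** For adversarial availability, Nguyen and Mehta (2024) show that any algorithm with minimax optimal per-action regret can be made to suffer, against some arm, regret linear in the number of rounds in which that arm is active. In Section 4.2 we show that i.i.d. availability removes this obstruction, even when the arms' availabilities are arbitrarily correlated.

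## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. All sets and functions are measurable.

An oblivious adversary fixes loss functions $\ell_{tk}:\mathcal C\to[0,1]$ for $t\in[T]$ and $k\in[K]$. In round $t$ the learner sees an independent context $c_t\sim\nu$ and plays $A_t\sim q_{t,c_t}$, where the policy $q_t$ depends on the past. It suffers $\ell_{t,A_t}(c_t)$ and observes the whole function $\ell_{t,A_t}$.

**Non-uniform action sets.** Following Schneider and Zimmert, each context $c$ has a known non-empty set $\mathcal A_c\subseteq[K]$ of arms. This set restricts both the learner and the comparator. We put $\lambda=1+\log\max_c|\mathcal A_c|$.

**Groups.** A *group* is any set $G\subseteq\mathcal C$. Let $n_G=\nu(G)T$ and $K_G=|\bigcup_{c\in G}\mathcal A_c|$, and define
$$\operatorname{Reg}(G)=\max_{\pi}\ \mathbb E\sum_{t=1}^T\mathbb I(c_t\in G)\big(\ell_{t,A_t}(c_t)-\ell_{t,\pi(c_t)}(c_t)\big).$$
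The usual regret is $\operatorname{Reg}(\mathcal C)$. Since $c_t$ is independent of the past,
$$\operatorname{Reg}(G)=\int_G r\,d\nu,\qquad r(c)=\max_{u\in\mathcal A_c}\mathbb E\sum_{t=1}^T\big(\langle q_{tc},\ell_t(c)\rangle-\ell_{tu}(c)\big).$$
We call $r(c)$ the *individual regret* of $c$.

In the *stand-alone game* of $G$, rounds with $c_t\notin G$ are skipped, so nothing is played or observed in them. Let $\operatorname{Solo}(G)$ be the infimum over algorithms for this game of the supremum of $\operatorname{Reg}(G)$ over loss sequences. These algorithms may know $\nu$, $G$ and $T$.

### 2.1 Challenges to extending existing algorithms

Let $f_{tk}=\int q_{tck}\,d\nu(c)$ be the probability that arm $k$ is played in round $t$. Suppose $\nu$ is known and every context runs exponential weights with importance weights $1/f_{tk}$. At learning rate $\eta$, context $c$ then has regret at most
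$$\frac{\log K}{\eta}+\eta\,\mathbb E\sum_{t,k}\frac{q_{tck}}{f_{tk}}.$$
Each ratio $q_{tck}/f_{tk}$ integrates to at most one over the contexts. If each context could tune $\eta$ to its own sum, Cauchy–Schwarz would give the group bound we want.

Without $\nu$, neither the importance weights nor these sums are available. Schneider and Zimmert estimate frequencies over epochs of a common length and add a common constant $\gamma=\widetilde\Theta(1/\sqrt{KT})$ to all denominators. This effectively turns off importance weighting for arms played with frequency below $\gamma$. The population can afford that, but a small group cannot.

**Proposition 1.** *For all large $T$, there is an instance with three arms, two contexts and losses constant in time on which the algorithm of Schneider and Zimmert (2023), with their tuning, has $\operatorname{Reg}(G)=\Omega(n_G)$ for a group with $n_G=\Theta(\sqrt{T\log T})$.*

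The proof is in Appendix B.

### 2.2 Our techniques

**Paying losses in installments.** After round $t$ we keep a *record* of the arm, its loss function and the policy $q_t$. In each later round we simulate $q_t$ on the new context, and we retire the record when the simulation picks $A_t$. The lifetime of the record is geometric with mean $1/f_{t,A_t}$. Feeding its loss to the learners once in every round of its life therefore gives an unbiased estimate in total.

This is the geometric resampling of Neu and Bartók (2016). Running the attempts on future rounds and feeding the losses in small pieces appear in Kulkarni et al. (2026) for adversarial MDPs, where policies must change slowly. Our lifetime estimates need no stability of $q_t$, which lets contexts restart at different times.

**Tuning by debt.** Suppose context $c$ puts weight $p_{tck}$ on arm $k$. With probability $f_{tk}$ a record of arm $k$ is created, and it lives for $1/f_{tk}$ rounds on average. If $c$ is credited $p_{tck}$ in each of those rounds, its expected total credit from round $t$ is exactly one.

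We therefore charge each context one unit per round and credit it as installments arrive. If the arm's weight has fallen in the meantime, only the smaller weight is credited. The balance is the debt. It can be computed without $\nu$, and it grows even when the arms that $c$ favors are never played.

## 3 Main results and analysis

### 3.1 The algorithm

Each context $c$ has a budget $\beta_c$, a debt $d_c$, a cumulative loss vector $Z_c$ and a start time $\sigma_c$. The set $\Lambda_s$ contains the records that are live in round $s$. The exploration rate $\alpha$ is zero except in Theorem 3 and Corollary 1.

> **Algorithm 1: Cross-learning with debts.**
>
> **Input:** $\alpha\in[0,1/2]$. Set $\Lambda_0=\emptyset$ and $(\beta_c,d_c,Z_c,\sigma_c)=(1,0,0,1)$ for all $c$.
>
> For $s=1,2,\dots$:
>
> 1. For all $c$, let $p_{sck}\propto\exp(-\lambda Z_{ck}/\beta_c)$ on $\mathcal A_c$, and let $q_{sc}=(1-\alpha)p_{sc}+\alpha\,\mathrm{Unif}(\mathcal A_c)$.
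> 2. Observe $c_s$, play $A_s\sim q_{s,c_s}$, and observe $\ell_{s,A_s}$.
> 3. For each $t\in\Lambda_{s-1}$, independently draw an arm from $q_{t,c_s}$, and retire $t$ if that arm is $A_t$. Let $\Lambda_s$ consist of $s$ and the surviving records.
> 4. For all $c$, with both sums over $t\in\Lambda_s$ such that $t\ge\sigma_c$:
>    - set $z_{sck}=\sum_t\mathbb I(A_t=k)\ell_{tk}(c)$ and add $z_{sc}$ to $Z_c$;
>    - let $p^+_{sck}\propto\exp(-\lambda Z_{ck}/\beta_c)$ on $\mathcal A_c$;
>    - add $1-\sum_t\min\{p_{t,c,A_t},\,p^+_{s,c,A_t}\}$ to $d_c$.
> 5. For all $c$ with $d_c\ge\beta_c$, set $(\beta_c,d_c,Z_c,\sigma_c)\leftarrow(2\beta_c,0,0,s+1)$.

**Theorem 1.** *Algorithm 1 with $\alpha=0$ satisfies, for every $\nu$, $T$, loss sequence and group $G$,*
$$\operatorname{Reg}(G)\le304\sqrt{\lambda K_Gn_G}.$$
*Moreover, $\|r_+\|_{L^2(\nu)}\le304\sqrt{\lambda KT}$.*

To describe the stand-alone regret, fix $G$ and let $\nu_A=\nu\{c\in G:\mathcal A_c=A\}$. Choose distributions $\pi_A$ on the sets $A$ so that the *loads* $h_k=\sum_A\nu_A\pi_{Ak}$ minimize $\sum_kh_k^2$. These are the lexicographically optimal loads of Fujishige (1980). Define
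$$\Phi(G)=\sum_{|A|\ge2}\nu_A\min\Big\{T,\sqrt{T/\min_{k\in A}h_k}\Big\}.$$

**Theorem 2.** *For every $\nu$, $T$, family of action sets and group $G$, we have $\operatorname{Solo}(G)\ge\Phi(G)/64$. On every loss sequence, Algorithm 1 with $\alpha=0$ satisfies $\operatorname{Reg}(G)\le1300\sqrt\lambda\,\Phi(G)$. Hence, for all groups simultaneously,*
$$\operatorname{Reg}(G)\le O(\sqrt\lambda)\cdot\operatorname{Solo}(G).$$

If all arms are available and $K\ge2$, then $\Phi(G)=\min\{n_G,\sqrt{Kn_G}\}$. In general $\Phi$ can be much smaller. For example, suppose context $k\ge2$ has action set $\{1,k\}$ and mass proportional to $k^{-3}$. Then $\Phi(\mathcal C)\le\sum_k\sqrt{Th_k}=O(\sqrt T)$, so the regret is $O(\sqrt T)$ for every $K$.

A small group can do better than it would alone if other contexts explore for it. The next theorem quantifies this.

**Theorem 3.** *Let $\mathcal A_c=[K]$ for all $c$, with $2\le K\le T$, and let $0<R\le T$.*

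*(a) With $\alpha=R/(2T)$, Algorithm 1 satisfies, for every $G$,*
$$\operatorname{Reg}(G)=O\Big(\nu(G)R+n_G\sqrt{\lambda K/(n_G+R)}\Big).$$

*(b) Suppose an algorithm, which may know $\nu$, has $\operatorname{Reg}(\mathcal C)\le R$ on every loss sequence. Then for every $G$, some loss sequence gives*
$$\operatorname{Reg}(G)\ge\frac{n_G}{32}\min\Big\{1,\sqrt{K/(n_G+R)}\Big\}.$$

At $R=\sqrt{KT}$, the first term in (a) is at most a constant times the second. So, up to logarithms, one algorithm gives every group the best guarantee that any algorithm with near-optimal overall regret can give it.

**Corollary 1.** *In the setting of Theorem 3, let $\nu$ be atomless. The minimax value of $\|r_+\|_{L^p(\nu)}$ lies between $\Omega(R_p)$ and $O(\sqrt\lambda R_p)$, where*
$$R_p=\begin{cases}\sqrt{KT},&1\le p\le2,\\ T\,(K/T)^{p/(3p-2)},&2<p<\infty,\\ K^{1/3}T^{2/3},&p=\infty.\end{cases}$$

**Computational efficiency.** The state of context $c$ is determined by $(A_t,\Lambda_t,\ell_{t,A_t}(c))_{t<s}$. In round $s$ it therefore suffices to replay this history for $c_s$, which yields $q_{t,c_s}$ for all $t\le s$. The expected lifetime of a record is at most $K$, so the replay takes $O(Ks)$ operations and loss evaluations in expectation. This matches the cost of Schneider and Zimmert's algorithm on general context spaces. We do not retain their $O(K)$ time per round in the two applications.

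### 3.2 Analysis overview

The upper bounds in all three theorems follow from one statement about individual contexts.

**Lemma 1.** *For every $\nu$, $T$, $\alpha$ and loss sequence, there are numbers $v_{ck}\in[0,\infty]$, zero for $k\notin\mathcal A_c$, such that with $V_c=\sum_kv_{ck}$:*

*(a) $r(c)\le\alpha T+152\sqrt{\lambda V_c}$ for every $c$;*

*(b) $\int v_{ck}\,d\nu(c)\le4T$ for every $k$;*

*(c) if $f_{tk}\ge\rho>0$ almost surely for all $t$ and all $k$ in a set $Y$, then $\sum_{k\in Y}v_{ck}\le4T/\rho$ for every $c$.*

To prove (a), we split the life of a context into phases of constant budget. A phase with budget $\beta$ costs $O(\beta)$ regret, whatever the other contexts do (Lemma 5). It remains to show that budgets rarely double (Lemma 6). For this we split the debt into three terms:

- **noise**, from the randomness of the arms and lifetimes;
- **lag**, from installments that have not yet arrived;
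- **drift**, from weights that fell while a record was live.

Lifetimes are dependent, because all live records are tested against the same contexts. An estimate for overlapping pairs of records (Lemma 4) handles this dependence in all three terms. Appendices C–E contain the full proofs.

## 4 Applications

### 4.1 Bidding in first-price auctions

The context is a value $v_t\in[0,1]$ drawn i.i.d. from an unknown $\nu$. An oblivious adversary fixes competing bids $m_t$. A bid $b$ earns $(v_t-b)\mathbb I(b\ge m_t)$, and the bidder learns only whether it won. Regret is measured against the best map from values to bids in $[0,1]$.

No single bid grid suits all groups, since a small group cannot explore a fine one. We let each value coarsen its grid as its budget grows.

**Corollary 2.** *For $T\ge2$, there is a polynomial-time algorithm whose regret on every set $G$ of values is $O(n_G^{2/3}\log^{1/3}T)$.*

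*Proof.* Use the losses $\ell_{tb}(v)=\frac12(1-(v-b)\mathbb I(b\ge m_t))$. The feedback reveals this function for the bid played, and regret in utility is twice regret in loss.

Let $M=\lceil\log_2T\rceil$, and let $X_j$ be the set of multiples of $2^{j-M}$ in $(0,1]$. Then $|X_j|\le2T/2^j$. Run Algorithm 1 with $\alpha=0$ and arms $X_0$, restricting a value with budget $2^j$ to the arms $X_j$. Appendix C allows this restriction and shows that budgets in use never exceed $T$.

Fix a value $v$ with $V_v<\infty$, which by Lemma 1(b) excludes only a null set. Let $B_v$ be its budget in round $T$. We may assume that the comparator bid is at most $v$. Rounding it up to $X_j$ then costs at most $2^j/T$ per round, hence at most $B_v$ in total. Applying Lemma 5 in each phase to the rounded bid gives $r(v)\le7\,\mathbb EB_v$.

Let $E_{vj}$ be the event that $v$ exhausts budget $2^j$, so that $B_v\le1+\sum_j2^j\mathbb I(E_{vj})$. Lemma 6 and Lemma 1(b) give
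$$\int\mathbb P(E_{vj})\,d\nu(v)\le\frac{160\lambda\cdot4T|X_j|}{4^j}\le\frac{1280\lambda T^2}{8^j}.$$
With $w=\nu(G)>0$, it follows that
$$\int_G\mathbb EB_v\,d\nu\le w+\sum_{j\ge0}\min\{w2^j,\ 1280\lambda T^24^{-j}\}.$$
Splitting the sum at $2^j=(\lambda T^2/w)^{1/3}$ bounds this by $O(\lambda^{1/3}(wT)^{2/3})$. ∎

### 4.2 Sleeping bandits with stochastic action sets

Here the context is the set $S_t$ of active arms, drawn i.i.d. from an unknown distribution, and losses do not depend on the context. Theorem 1 with $G=\{S:k\in S\}$ gives the following.

**Corollary 3.** *Let $T_k=T\,\mathbb P(k\in S_1)$. Simultaneously for all arms $k$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t:\,k\in S_t}(\ell_{t,A_t}-\ell_{tk})\le304\sqrt{\lambda KT_k}.$$
*On these rounds the same bound holds against any fixed map from active sets to active arms.*

## 5 Conclusion

A single cross-learning algorithm, with no knowledge of the context distribution, can give every group its stand-alone minimax guarantee up to a factor $O(\sqrt{\log K})$. Our bounds hold in expectation. We leave open whether this factor can be made constant, and whether the two applications admit the same guarantees with per-round time independent of the length of the history.

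## A Auxiliary lemmas

Both lemmas are standard. The first is the be-the-leader inequality. The second is a change of measure in the style of Auer et al. (2002).

**Lemma 2.** *Let $p^+_{sk}\propto\exp(-\eta\sum_{i\le s}z_{ik})$ on a finite set $A$. For every $u\in A$,*
$$\sum_s\langle p_s^+,z_s\rangle\le\sum_sz_{su}+\frac{\log|A|}\eta.$$

*Proof.* Let $\Psi_s=-\eta^{-1}\log\sum_{k\in A}\exp(-\eta\sum_{i\le s}z_{ik})$. By Jensen's inequality,
$$\Psi_s-\Psi_{s-1}=\eta^{-1}\log\sum_kp^+_{sk}e^{\eta z_{sk}}\ge\langle p_s^+,z_s\rangle.$$
Sum over $s$, and use $\Psi_0=-\eta^{-1}\log|A|$ and $\Psi_s\le\sum_{i\le s}z_{iu}$. ∎

**Lemma 3.** *Let $H$ be a group with a common action set $A$, let $\kappa,k\in A$ be distinct, and let $0<\varepsilon\le1/4$. Give all contexts of $H$ the same random losses, independent over rounds and arms, as follows.*

- *Under $\mathbb P_0$, arm $\kappa$ has loss $1/2$ and all other arms have $\mathrm{Bernoulli}(1/2+\varepsilon)$ losses.*
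- *Under $\mathbb P_k$, the only change is that arm $k$ has $\mathrm{Bernoulli}(1/2-\varepsilon)$ losses.*

*Suppose the losses outside $H$ are independent of these and have the same law in both cases. Let $N_k$ count all plays of arm $k$. Then every algorithm, in the full game or in the stand-alone game of a group containing $H$, satisfies*
$$\mathbb E_0\operatorname{Reg}(H)+\mathbb E_k\operatorname{Reg}(H)\ge\varepsilon n_H\big(\tfrac34-8\varepsilon^2\,\mathbb E_0N_k\big).$$

*Proof.* Let $Q=\sum_t\int_Hq_{tc\kappa}\,d\nu\in[0,n_H]$. Comparing with arm $\kappa$ gives $\mathbb E_0\operatorname{Reg}(H)\ge\varepsilon(n_H-\mathbb E_0Q)$. Comparing with arm $k$ gives $\mathbb E_k\operatorname{Reg}(H)\ge\varepsilon\mathbb E_kQ$. The sum is at least $\varepsilon n_H(1-\delta)$, where $\delta$ is the total variation distance between the two laws of the history.

The two Bernoulli laws have KL divergence at most $16\varepsilon^2$. Condition on the losses outside $H$ and apply the chain rule and Pinsker's inequality to get $\delta^2\le8\varepsilon^2\mathbb E_0N_k$. Finally, $\delta\le\frac14+\delta^2$. ∎

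## B Proof of Proposition 1

The tuning of Schneider and Zimmert is $\iota=2\log(8KT)$, epoch length $L=\sqrt{\iota KT/\log K}$, and $\gamma=16\iota/L$. We use three features of their algorithm.

1. After the first epoch, one round of each consecutive pair is selected at random. Given its context, its feedback is retained with probability $1/2$. A retained play of $k$ adds $2\ell_{tk}/(\widehat f_k+\frac32\gamma)$ to the cumulative estimate $Z_k$.
2. The number $\widehat f_k$ is an average over at least $L/2$ contexts of the previous epoch. Each term lies in $[0,1/2]$ and vanishes when $k$ is unavailable.
3. The distribution played is the exponential-weights distribution for the value of $Z$ at some time in the last $3L$ rounds.

Take contexts $g$ and $o$ with $\mathcal A_g=\{2,3\}$, $\mathcal A_o=\{1\}$ and $\nu(g)=\gamma/2$. Arms $1,2,3$ have losses $0,\frac12,1$. Let $G=\{g\}$ and $n=n_G=\gamma T/2=\Theta(\sqrt{T\log T})$. If $N$ counts the plays of arm 3, then $\operatorname{Reg}(G)=\mathbb EN/2$.

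With probability $1-o(1)$, the following three events hold.

- Every epoch contains at most $\gamma L=16\iota$ occurrences of $g$. The mean is $8\iota$, so Chernoff's bound and a union bound apply. Hence $\widehat f_2\le\gamma$ throughout.
- At least $n/10$ rounds with context $g$ are retained by time $T/2$. Their number is binomial with mean $(1-o(1))n/8$.
- We have $N\ge\nu(g)\sum_tq_{t,g,3}-n/10$. Indeed, $N-\nu(g)\sum_tq_{t,g,3}$ is a sum of martingale differences with variance at most $n$.

Suppose that on these events $N\le n/100$. Then $Z_3\le\frac4{3\gamma}\cdot\frac n{100}=T/150$ at all times. From time $T/2$ on, $Z_2\ge\frac{2}{5\gamma}\cdot\frac{9n}{100}>T/150$. So $q_{t,g,3}\ge1/2$ throughout the last quarter of the game. The third event then gives $N\ge n/8-n/10>n/100$, a contradiction. Therefore $\operatorname{Reg}(G)\ge(1-o(1))n/200$. ∎

## C Detailed proof of Lemma 1 and Theorem 1

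### C.1 Lifetimes

Let $\mathcal F_s$ be generated by all contexts, plays and retirement draws up to round $s$. For the analysis, continue the contexts and retirement draws beyond round $T$ without creating records. Record $t$ is live in rounds $t,\dots,t+W_t-1$, where $W_t$ is its lifetime. Write $\phi_t=f_{t,A_t}$.

Given $\mathcal F_{s-1}$, a live record $t$ retires in round $s$ with probability $\phi_t$. So $W_t$ is geometric given $\mathcal F_t$, with mean $1/\phi_t$ and second moment at most $2/\phi_t^2$. For any $\mathcal F_{t-1}$-measurable vector $x\ge0$, it follows that
$$\mathbb E[x_{A_t}W_t\mid\mathcal F_{t-1}]=\mathbb E[x_{A_t}/\phi_t\mid\mathcal F_{t-1}]=\sum_{k:f_{tk}>0}x_k.\tag{1}$$

For $s>t$, let $I_{ts}=\mathbb I(t\in\Lambda_{s-1})=\mathbb I(W_t\ge s-t)$. This indicator is $\mathcal F_{s-1}$-measurable.

**Lemma 4.** *Let $x_s$ be an $\mathcal F_{s-1}$-measurable probability vector for each $s\in(t,T]$. Then*
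$$\mathbb E\Big[\sum_{t<s\le T}I_{ts}\,W_t\,x_{s,A_s}W_s\ \Big|\ \mathcal F_t\Big]\le\frac3{\phi_t^2}.$$

*Proof.* Given $\mathcal F_s$, the variable $(W_t-(s-t))_+$ is either zero or geometric with parameter $\phi_t$. By Cauchy–Schwarz,
$$\mathbb E[W_tW_s\mid\mathcal F_s]\le\Big(s-t+\frac2{\phi_t}\Big)\frac1{\phi_s}.$$
By (1), $\mathbb E[x_{s,A_s}/\phi_s\mid\mathcal F_{s-1}]\le1$. The expectation in the lemma is therefore at most
$$\sum_{i\ge1}(1-\phi_t)^{i-1}\Big(i+\frac2{\phi_t}\Big)=\frac3{\phi_t^2}.\qquad∎$$

### C.2 The budget bounds the regret

Restarting when an observed quantity exhausts a budget follows AdaHedge (van Erven et al., 2011), with the debt in place of their mixability gap.

Fix a context $c$, which we often omit from the notation. *Phase $j$* is the possibly empty interval $P_j\subseteq[T]$ of rounds played with budget $2^j$. The event $\{t\in P_j\}$ is $\mathcal F_{t-1}$-measurable.

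For Section 4.1, we allow phase $j$ to use a prescribed non-empty subset $\mathcal A_c^j\subseteq\mathcal A_c$. Lemmas 5, 6 and 1(b) hold in this generality. Elsewhere $\mathcal A_c^j=\mathcal A_c$.

Let $B$ be the budget used in round $T$. The debt grows by at most one per round, so a completed phase $j$ lasts at least $2^j$ rounds. Hence
$$B\le T,\qquad\sum_j2^j\,\mathbb I(P_j\ne\emptyset)\le2B.\tag{2}$$

Let $\bar z_t=0$ if $t$ starts a phase, and $\bar z_t=z_{t-1}$ otherwise. Define
$$v_{ck}=\mathbb E\sum_{t=1}^T\frac{p_{tk}(1+\bar z_{tk})}{f_{tk}},\qquad V_c^j=\mathbb E\sum_{t\in P_j}\sum_k\frac{p_{tk}(1+\bar z_{tk})}{f_{tk}},$$
so that $\sum_jV_c^j=V_c$. In Lemmas 5 and 6 we assume $V_c<\infty$. Then, almost surely, $p_{tk}>0$ implies $f_{tk}>0$.

Put $a_t=p_{t,A_t}$. For $t\in P_j$, the total credit from record $t$ is
$$e_t=\sum_{s\in P_j:\,t\in\Lambda_s}\min\{a_t,p^+_{s,A_t}\}\le a_tW_t.$$
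The final debt of the phase is $D_j=\sum_{t\in P_j}(1-e_t)$. The restart rule gives $D_j\le2^j+1\le2^{j+1}$.

**Lemma 5.** *For every $j$ and every $u\in\mathcal A_c^j$,*
$$\mathbb E\sum_{t\in P_j}\big(\langle p_t,\ell_t\rangle-\ell_{tu}\big)\le3\cdot2^j\,\mathbb P(P_j\ne\emptyset).$$

*Proof.* Since losses lie in $[0,1]$ and $e_t\le a_tW_t$,
$$\sum_{t\in P_j}\ell_{t,A_t}a_tW_t\le\sum_{t\in P_j}\ell_{t,A_t}e_t+\sum_{t\in P_j}(a_tW_t-e_t).$$
By (1), the left side has expectation $\mathbb E\sum_{t\in P_j}\langle p_t,\ell_t\rangle$. Also by (1), the last sum has expectation $\mathbb ED_j\le2^{j+1}\mathbb P(P_j\neq\emptyset)$.

For the middle sum, use the definition of $e_t$ and then Lemma 2 with $\eta=\lambda2^{-j}$:
$$\sum_{t\in P_j}\ell_{t,A_t}e_t\le\sum_{s\in P_j}\langle p_s^+,z_s\rangle\le\sum_{t\in P_j}\mathbb I(A_t=u)\ell_{tu}W_t+2^j\,\mathbb I(P_j\ne\emptyset).\tag{3}$$
By (1), the sum on the right has expectation at most $\mathbb E\sum_{t\in P_j}\ell_{tu}$. ∎

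### C.3 Budgets rarely double

**Lemma 6.** $\mathbb P(D_j\ge2^j)\le160\lambda V_c^j/4^j$.

*Proof.* Write $P=P_j$, $V=V_c^j$, $\beta=2^j$ and $\eta=\lambda/\beta$. Conditioning on $\mathcal F_{t-1}$ shows that
$$\mathbb E\sum_{t\in P}\frac{a_t(1+\bar z_{t,A_t})}{\phi_t^2}=V.\tag{4}$$
Let $\widetilde W_t$ be the number of rounds of $P$ in which record $t$ is live. Then
$$D_j=\underbrace{\sum_{t\in P}(1-a_tW_t)}_{\textbf{noise}}+\underbrace{\sum_{t\in P}a_t(W_t-\widetilde W_t)}_{\textbf{lag}}+\underbrace{\sum_{t\in P}(a_t\widetilde W_t-e_t)}_{\textbf{drift}}.$$
Define
$$S=\sum_{t\in P}a_tW_t\Big(a_tW_t+2\sum_{t<s\le T}I_{ts}a_sW_s\Big).$$
The second moment of $W_t$, Lemma 4 with $x_s=p_s$, and (4) give $\mathbb ES\le(2+6)V=8V$.

**Noise.** Let $\xi_t=a_tW_t-1$. By (1), $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, and so $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le\mathbb E[a_t^2W_t^2\mid\mathcal F_{t-1}]$. For $t<s$, write
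$$\xi_t=I_{ts}a_tW_t+\big[(1-I_{ts})a_tW_t-1\big].$$
The bracket is $\mathcal F_{s-1}$-measurable, because the lifetime of a retired record is known. So is $\mathbb I(t,s\in P)$. Hence
$$\mathbb E[\mathbb I(t,s\in P)\xi_t\xi_s]=\mathbb E[\mathbb I(t,s\in P)I_{ts}a_tW_t\xi_s]\le\mathbb E[\mathbb I(t\in P)I_{ts}a_tW_ta_sW_s].$$
Summing gives $\mathbb E[\textbf{noise}^2]\le\mathbb ES\le8V$.

**Lag.** Only records that are live in the last round of $P$ contribute, and each contributes at most $a_tW_t$. Any two such records $t<s$ have $I_{ts}=1$. Therefore $\textbf{lag}^2\le S$.

**Drift.** For $t\le s$ in $P$, the normalizer of exponential weights does not increase. Thus $p^+_{sk}\ge p_{tk}\exp(-\eta\sum_{i=t}^sz_{ik})$, and
$$0\le a_t\widetilde W_t-e_t\le\eta\,a_tW_t\sum_{i\in P:\,t\in\Lambda_i}z_{i,A_t}.$$
We split the last sum according to the record that supplies the loss.

- Records older than $t$ were live in round $t-1$, so together they supply at most $W_t\bar z_{t,A_t}$.
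- Record $t$ supplies at most $W_t$.
- A record $s>t$ supplies at most $I_{ts}\mathbb I(A_s=A_t)W_s$.

Apply the second moment bound to the first two parts. Apply Lemma 4 to the third, with $x_s$ the point mass at $A_t$. By (4), $\mathbb E[\textbf{drift}]\le(2+3)\eta V$.

If $D_j\ge\beta$, then one of the three terms is at least $\beta/3$. Markov's inequality bounds the probability of this by $(72+72+15\lambda)V/\beta^2\le160\lambda V/\beta^2$. ∎

### C.4 Combining the pieces

*Proof of Lemma 1.* (a) We may assume $V_c<\infty$. Mixing in the uniform distribution costs at most $\alpha T$. Lemma 5 and (2) then give $r(c)\le\alpha T+6\,\mathbb EB$. By Lemma 6 and $V_c\ge T\ge1$,
$$\mathbb EB^2\le1+\sum_j4^{j+1}\mathbb P(D_j\ge2^j)\le641\lambda V_c.$$
The claim follows from Jensen's inequality and $6\sqrt{641}\le152$.

(b) Let $L_{sk}$ be the number of records of arm $k$ in $\Lambda_s$. Then $\bar z_{tck}\le L_{t-1,k}$ for every $c$. Since $q_t\ge p_t/2$, we also have $\int(p_{tck}/f_{tk})\,d\nu\le2$. Using (1),
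$$\int v_{ck}\,d\nu\le2\,\mathbb E\sum_{t=1}^T(1+L_{t-1,k})\le2T+2\,\mathbb E\sum_{t=1}^T\mathbb I(A_t=k)W_t\le4T.$$

(c) Within a phase, $p_t=p^+_{t-1}$. Hence $\sum_t\langle p_t,\bar z_t\rangle\le\sum_s\langle p_s^+,z_s\rangle$. Inequality (3) holds on every sample path. Summing it over phases and using (1) and (2) bounds the expectation of this sum by $T+2T$. Therefore $\mathbb E\sum_{t,k}p_{tk}(1+\bar z_{tk})\le4T$, which gives (c). ∎

*Proof of Theorem 1.* By Lemma 1(b), $\int_GV_c\,d\nu\le4K_GT$. Lemma 1(a) and Cauchy–Schwarz give
$$\operatorname{Reg}(G)\le152\sqrt{\lambda\,\nu(G)\cdot4K_GT}=304\sqrt{\lambda K_Gn_G}.$$
Likewise, $\int r_+^2\,d\nu\le152^2\lambda\cdot4KT$. ∎

## D Proof of Theorem 2

We discard action sets with $\nu_A=0$. Let
$$h(A)=\min_{k\in A}h_k,\qquad y_k=\min\{T,\sqrt{T/h_k}\},\qquad y(A)=\max_{k\in A}y_k.$$
Split each load as $h_k=g_k+F_k$, where $g_k=\nu_{\{k\}}$ and $F_k=\sum_{|A|\ge2}\nu_A\pi_{Ak}$.

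If $\pi_{Ak}>0$, then $h_k=h(A)$. Otherwise, moving a little mass to a less loaded arm of $A$ would reduce $\sum_kh_k^2$. Consequently
$$\Phi:=\Phi(G)=\sum_{|A|\ge2}\nu_Ay(A)=\sum_kF_ky_k.\tag{5}$$

**Upper bound.** Let $c\in G$ and $A=\mathcal A_c$. If $|A|=1$, then $r(c)=0$. If $h(A)<1/T$, then $r(c)\le T=y(A)$.

In the remaining case, $y_k^2=T/h_k$ for all $k\in A$. Let $Y=\{k:g_k\ge h_k/2\}$. For $k\in A\cap Y$ we always have $f_{tk}\ge g_k\ge h(A)/2$. Lemma 1(c) then gives $\sum_{k\in A\cap Y}v_{ck}\le8y(A)^2$. Thus
$$2\sqrt{V_c}\le y(A)+\frac{V_c}{y(A)}\le9y(A)+\sum_{k\in A\setminus Y}\frac{v_{ck}}{y_k}.$$
Every arm in the last sum has $h_k\ge1/T$ and $F_k>h_k/2$. For such an arm, Lemma 1(b) gives
$$\int\frac{v_{ck}}{y_k}\,d\nu\le\frac{4T}{y_k}=4h_ky_k\le8F_ky_k.$$
Integrating Lemma 1(a) over $G$, including the two easy cases, and using (5), we obtain
$$\operatorname{Reg}(G)\le152\sqrt\lambda\cdot\tfrac{17}2\,\Phi\le1300\sqrt\lambda\,\Phi.$$

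**Lower bound.** Fix an algorithm for the stand-alone game. For each $A$ with $|A|\ge2$, let $H_A=\{c\in G:\mathcal A_c=A\}$ and $\varepsilon_A=y(A)/(16T)$. Choose $\kappa_A\in A$ with $\pi_{A\kappa_A}\le1/2$. Let $\widetilde\pi_A$ be $\pi_A$ conditioned on $A\setminus\{\kappa_A\}$, so that $\widetilde\pi_A\le2\pi_A$.

Independently for each $A$, let $J_A=0$ with probability $1/2$, and otherwise draw $J_A\sim\widetilde\pi_A$. Generate the losses on $H_A$ from the law $\mathbb P_{J_A}$ of Lemma 3 with parameters $\kappa_A$ and $\varepsilon_A$, independently across $A$. All other losses are zero.

Apply Lemma 3 to $H_A$ and average over $k\sim\widetilde\pi_A$. Since $\mathbb E[N_k\mid J_A=0]\le2\,\mathbb EN_k$,
$$\mathbb E\operatorname{Reg}(H_A)\ge\frac{\nu_Ay(A)}{32}\Big(\frac34-32\varepsilon_A^2\sum_k\pi_{Ak}\mathbb EN_k\Big).$$
Now sum over $A$. We have $y(A)=y_k$ whenever $\pi_{Ak}>0$, and $y_k^2\le T/h_k$. Hence
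$$\mathbb E\operatorname{Reg}(G)\ge\frac1{32}\Big(\frac34\Phi-\frac18\sum_{k:F_k>0}\frac{F_k}{h_k}\cdot\frac{y_k\mathbb EN_k}T\Big).\tag{6}$$

In the stand-alone game only contexts of $G$ play. Those with action set $\{k\}$ contribute $g_kT$ to $\mathbb EN_k$, so together they contribute at most $\sum_kF_ky_k=\Phi$ to the sum in (6). A context with action set $A$, where $|A|\ge2$, can only play arms with $y_k\le y(A)$. These contexts therefore contribute at most $\sum_{|A|\ge2}\nu_Ay(A)=\Phi$.

The sum in (6) is thus at most $2\Phi$, and $\mathbb E\operatorname{Reg}(G)\ge\Phi/64$. Some fixed loss sequence attains at least this average. ∎

## E Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (a) We have $f_{tk}\ge\alpha/K$ for all $t$ and $k$. Lemma 1 gives
$$r(c)\le\frac R2+152\sqrt{\lambda V_c},\qquad V_c\le\frac{8KT^2}R,\qquad\int V_c\,d\nu\le4KT.\tag{7}$$
The claim follows from
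$$\int_G\sqrt{V_c}\,d\nu\le\min\big\{2\sqrt{Kn_G},\ n_G\sqrt{8K/R}\big\}\le4n_G\sqrt{K/(n_G+R)}.$$

(b) Outside $G$, give arm 1 loss zero and all other arms loss one. On $G$, use the losses of Lemma 3 with $\kappa=1$ and $\varepsilon=\frac18\min\{1,\sqrt{K/(n_G+R)}\}$.

Under $\mathbb P_0$, arm 1 has the smallest mean in every context, and each play of another arm outside $G$ costs one. The overall guarantee bounds the expected number of these plays by $R$. Hence $\sum_{k\ge2}\mathbb E_0N_k\le n_G+R$, and some $k\ge2$ has $\mathbb E_0N_k\le2(n_G+R)/K$. Lemma 3 gives $\mathbb E_0\operatorname{Reg}(G)+\mathbb E_k\operatorname{Reg}(G)\ge\varepsilon n_G/2$. So some loss sequence has $\operatorname{Reg}(G)\ge\varepsilon n_G/4$. ∎

*Proof of Corollary 1.* Put $R=R_p$, and note that $K\le R\le T$. For $p\ge2$, this number solves
$$R=\sqrt{KT}\,(T/R)^{1/2-1/p}.$$

For $p\le2$, the upper bound follows from Theorem 1. For $p>2$, take $\alpha=R/(2T)$. By (7),
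$$\|\sqrt V\|_p\le\|V\|_\infty^{1/2-1/p}\|V\|_1^{1/p}=O(R),$$
and so $\|r_+\|_p=O(\sqrt\lambda R)$.

For the lower bound, we may assume that $\|r_+\|_p\le R$ on every loss sequence, since otherwise there is nothing to prove. Then $\operatorname{Reg}(\mathcal C)\le R$ always, and Theorem 3(b) applies. For $p\le2$, take $G=\mathcal C$ to get $\|r_+\|_p\ge\operatorname{Reg}(\mathcal C)=\Omega(\sqrt{KT})$ on some loss sequence.

For $p>2$, take a group with $n_G=R$, which exists because $\nu$ is atomless. Some loss sequence has $\operatorname{Reg}(G)=\Omega(\sqrt{KR})$. By Hölder's inequality,
$$\|r_+\|_p\ge(T/R)^{1-1/p}\operatorname{Reg}(G)=\Omega\big(\sqrt{KT}\,(T/R)^{1/2-1/p}\big)=\Omega(R).\qquad∎$$
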